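# Fixed-Budget Identification of Good Arms in Spectral Bandits: A Tight Barrier for Polynomial Time under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget identification of a good arm in Gaussian bandit models whose $K$ means have smoothness at most $R$ on a known graph. The goal is to come within $\varepsilon$ of the $m$-th largest mean, which is $\varepsilon$-best arm identification when $m$ arms are optimal. For every graph, we determine the minimax budget at constant risk, up to constant factors in the budget and in $R$ and an additive term $\varepsilon^{-2}$. We then ask whether it can be reached in polynomial time. Unless NP = RP, a polynomial-time strategy must sometimes lose a factor $K^{1-\eta}$, for any $\eta>0$. On the other hand, we give a polynomial-time strategy that matches, within a factor polylogarithmic in $K/m$, the optimal budget for smoothness $O(R\log(2K/m))$. If NP ≠ RP and the Small-Set Expansion Hypothesis holds, this inflation of $R$ has the optimal order, even for strategies allowed to lose a factor $(K/m)^{1-\eta}$.

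## 1 Introduction

In a *spectral bandit* [Valko *et al.*, 2014], the arms $a\in[K]$ are the vertices of a graph with weights $w_{a,b}\ge0$ and Laplacian $\mathcal L$. We take arm $a$ to have law $\mathcal N(\mu_a,1)$, and the learner knows that the *energy* of the means satisfies

$$\mathcal E(\mu)\triangleq\mu^{\mathsf T}\mathcal L\mu=\sum_{\{a,b\}}w_{a,b}(\mu_a-\mu_b)^2\le R.\tag{1}$$

The aim of *$\varepsilon$-best arm identification* ($\varepsilon$-BAI) is to return an arm whose mean is within $\varepsilon$ of the largest.

For fixed confidence, [Kocák and Garivier, 2020; 2021] expressed the complexity of this task as a characteristic time $T^*_{R,\varepsilon}(\mu)$, following [Garivier and Kaufmann, 2016] and [Degenne and Koolen, 2019]. They computed the optimal sampling weights by mirror ascent with a best response oracle. Bounds in terms of resistance distances were given by [Thaker *et al.*, 2022]. The 2021 paper is motivated by large sets of arms of which many are nearly optimal, and it ends by asking what can be achieved with a fixed budget.

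A fixed-budget learner does not have to certify its answer, so it can profit from an abundance of good arms. Without a graph, $m$ good arms reduce the budget from about $K/\varepsilon^2$ to about $K/(m\varepsilon^2)$. Simple algorithms achieve this, up to logarithms even when $m$ is unknown [Roy Chaudhuri and Kalyanakrishnan, 2017; Katz-Samuels and Jamieson, 2020; Zhao *et al.*, 2023]. Thus a graph can be exploited efficiently, and so can many good arms. To our knowledge, their combination has not been analyzed.

We show that the combination can help far more than either one, and that it creates a computational barrier. Under complexity assumptions, the efficient computation of optimal weights in [Kocák and Garivier, 2021] has no counterpart for this fixed-budget problem. We also find the order of the loss: polynomial time multiplies the smoothness parameter by $\Theta(\log(2K/m))$. The lower half of this statement assumes NP ≠ RP and the Small-Set Expansion Hypothesis (SSEH) of [Raghavendra and Steurer, 2010]. The upper half is unconditional.

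The closest technical results are the logarithmic approximation of the spectral profile of a graph by [Raghavendra *et al.*, 2010] and the hardness theorem of [Raghavendra *et al.*, 2012], which we use. Our problem involves $\log(K/m)$ scales at once, so a logarithmic loss at each scale would give a squared logarithm. We prove that the losses over all scales add up to a single logarithm. For the lower bound, we need hardness for a learner that certifies nothing and only has to sample in the right place. Small-set expansion has also been connected to robust mean estimation [Hopkins and Li, 2019] and to sparse least squares [Lin *et al.*, 2026].

Section 2 identifies the optimal budget through a game. Section 3 treats learners with unlimited computing time. Section 4 contains the lower bounds, and Section 5 the matching algorithm.

## 2 The Complexity of ε-BAI with Many Good Arms

### 2.1 Optimal Budget

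Throughout, $R>0$, $0<\varepsilon\le1$, and $C$ denotes an absolute constant that may change between occurrences. We write $\mu_{(m)}$ for the $m$-th largest mean, and

$$\ell\triangleq1+\lceil\log_2(K/m)\rceil .$$

A *strategy* receives $(\mathcal L,R,\varepsilon,n)$, draws at most $n$ samples adaptively, and recommends an arm $\hat a$. It is *efficient* if it runs in randomized time polynomial in $n$ and in the bit length of its rational input. In particular, it reads only polynomially many bits of each reward.

**Definition 1.** A strategy is *$(m,\delta)$-correct* on a given input if $\mathbb P_\mu(\mu_{\hat a}<\mu_{(m)}-\varepsilon)\le\delta$ for every $\mu$ satisfying (1). The *optimal budget* $n^*_{R,\varepsilon}(m,\delta)$ is the least $n$ for which some strategy, efficient or not, is $(m,\delta)$-correct on the given graph. We omit $\delta$ when it equals $1/8$.

**Remark.** *For $m=1$ this is $\varepsilon$-BAI. In general, an $m$-correct strategy solves $\varepsilon$-BAI on problems with $m$ best arms, and $2\varepsilon$-BAI on problems with $m$ arms that are $\varepsilon$-best. Our lower bounds use only problems with at least $m$ best arms, so they are lower bounds for ordinary $\varepsilon$-BAI.*

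**Definition 2.** Let $S$ and $P$ be functions of $K$ and $m$. A strategy has *inflation* $S$ and *overhead* $P$ if, for every input and every $m\in[K]$, it is $m$-correct whenever

$$n\ge P\cdot\big(\varepsilon^{-2}+n^*_{SR,\varepsilon}(m)\big).$$

Such a strategy competes with the best learner that knows $m$ and has unlimited time, but is given only the weaker bound $\mathcal E(\mu)\le SR$.

### 2.2 A Game Between Designs and Bumps

Let $\Delta_K$ be the simplex. For $\omega\in\Delta_K$, write $\omega(f^2)=\sum_a\omega_af_a^2$.

**Definition 3.** The set of *bumps* and the value of the game are

$$\mathcal F(\rho,m)\triangleq\big\{f\in[0,1]^K:\ \mathcal E(f)\le\rho,\ |\{a:f_a=1\}|\ge m\big\},$$

$$H(\rho,m)^{-1}\triangleq\max_{\omega\in\Delta_K}\ \min_{f\in\mathcal F(\rho,m)}\omega(f^2).$$

We call $\omega$ an *$h$-design for $(\rho,m)$* if it gives mass at least $1/h$ to the support of every $f\in\mathcal F(\rho,m)$.

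We have $1\le H(\rho,m)\le K/m$, and $H$ is nondecreasing in $\rho$. A maximizer is an $H(\rho,m)$-design, and the uniform distribution is a $K/m$-design.

**Proposition 1.** *For every graph and every $\delta\le1/8$,*

$$n^*_{R,\varepsilon}(m,\delta)\le\frac{C}{\varepsilon^2}\Big(H\big(\tfrac{4R}{\varepsilon^2},m\big)+\log\frac1\delta\Big)\log\frac1\delta .$$

*If $H(\frac{R}{4\varepsilon^2},m)\ge16$, then also*

$$n^*_{R,\varepsilon}(m,\delta)\ge\frac{1}{8\varepsilon^2}\,H\big(\tfrac{R}{4\varepsilon^2},m\big)\log\frac1{4\delta}.$$

In particular, for all $\rho>0$,

$$H(\rho,m)\le16\big(1+\varepsilon^2\,n^*_{4\varepsilon^2\rho,\varepsilon}(m)\big).\tag{2}$$

We will use three properties of the energy, each of which holds edge by edge. Here $\operatorname{clip}$ is the entrywise projection on $[0,1]$.

- **(E1)** $\mathcal E(\operatorname{clip}f)\le\mathcal E(f)$.
- **(E2)** If $f=\sum_i\psi_i(f)$ with all $\psi_i$ nondecreasing, then $\sum_i\mathcal E(\psi_i(f))\le\mathcal E(f)$.
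- **(E3)** $\mathcal E(\max(f,g))\le\mathcal E(f)+\mathcal E(g)$.

We also use Median Elimination [Even-Dar *et al.*, 2006]. It returns an $\varepsilon$-best arm among $s$ arms with probability $1-\delta$, using a deterministic number $O(s\varepsilon^{-2}\log(1/\delta))$ of samples. Its analysis needs only sub-Gaussian tails. Fix an integer $C_0$ such that it uses at most $C_0s/\varepsilon^2$ samples at tolerance $\varepsilon/4$ and risk $1/16$.

The procedure $\mathrm{Select}(\omega,n)$ draws $\lfloor n\varepsilon^2/C_0\rfloor$ arms independently from $\omega$ and runs Median Elimination on them with these parameters. Repeated arms count as separate copies, and the output is arbitrary if no arm is drawn.

**Lemma 2.** *If $\omega$ is an $h$-design for $(4R/\varepsilon^2,m)$ and $n\ge4C_0h/\varepsilon^2$, then under (1), $\mathrm{Select}(\omega,n)$ returns an arm with mean at least $\mu_{(m)}-3\varepsilon/4$ with probability at least $7/8$.*

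*Proof.* By (E1), $f=\operatorname{clip}(1+2(\mu-\mu_{(m)})/\varepsilon)$ lies in $\mathcal F(4R/\varepsilon^2,m)$. Every arm in its support has mean above $\mu_{(m)}-\varepsilon/2$. At least $3h$ arms are drawn, so they all miss this support with probability at most $e^{-3}<1/16$. Median Elimination fails with probability at most $1/16$. □

With uniform $\omega$, this shows that ignoring the graph gives an efficient strategy with inflation $1$ and overhead $O(K/m)$.

*Proof of Proposition 1.* For the upper bound, we boost as in [Roy Chaudhuri and Kalyanakrishnan, 2019]. Apply Lemma 2 independently $\lceil\log(2/\delta)\rceil$ times with a maximizing $\omega$. Some run succeeds with probability at least $1-\delta/2$. Then apply Median Elimination to the outputs, with tolerance $\varepsilon/4$ and risk $\delta/2$.

For the lower bound, write $H=H(R/(4\varepsilon^2),m)$ and run an $(m,\delta)$-correct strategy with all means zero. Let $N_a$ count the samples of arm $a$. There is an $\omega\in\Delta_K$ with $2\omega_a\ge\mathbb P_0(\hat a=a)$ and $2n\omega_a\ge\mathbb E_0N_a$ for all $a$. Choose a bump $f$ with $\omega(f^2)\le1/H$, and let $\mu=2\varepsilon f$.

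This problem satisfies (1) and has at least $m$ best arms. The event $\{f_{\hat a}<1/2\}$ has probability at most $\delta$ under $\mu$, and at least $1-8/H\ge1/2$ under $0$. The change-of-measure inequality [Kaufmann *et al.*, 2016, Lemma 1] bounds the binary relative entropy of these probabilities by $\sum_a\mathbb E_0[N_a]\mu_a^2/2$. Hence

$$\frac12\log\frac1{4\delta}\le\sum_a\mathbb E_0[N_a]\frac{\mu_a^2}2\le\frac{4\varepsilon^2n}{H}.\qquad\square$$

## 3 Identification Without a Time Constraint

With unlimited computation, one strategy is nearly optimal for all $m$ at once.

**Theorem 3.** *Some strategy has inflation $128$ and overhead $O(\ell^2)$.*

### 3.1 Changing the Number of Good Arms

A constant factor in $m$ can be traded for a constant factor in smoothness.

**Lemma 4.** *If $m'\ge m/4$, then $H(\rho,m')\le16H(8\rho,m)$.*

*Proof.* We may assume that $H'=H(\rho,m')\ge16$. Fix $\omega\in\Delta_K$. We choose bumps one after another. Let $A$ be the set of arms at which some bump chosen so far equals $1$. While $|A|<m$, the measure $(\omega+\mathbf 1_A/m)/2$ has mass at most one, so we can choose $f\in\mathcal F(\rho,m')$ with

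$$\omega(f^2)+\frac1m\sum_{a\in A}f_a^2\le\frac2{H'}.$$

This $f$ equals $1$ on at most $m/8$ arms of $A$, so it adds at least $m/8$ arms to $A$. The process ends within eight steps. By (E3), the maximum $g$ of the chosen bumps lies in $\mathcal F(8\rho,m)$, and $\omega(g^2)\le16/H'$. □

### 3.2 Proof of Theorem 3

Put $\rho=4R/\varepsilon^2$ and $m_i=\lceil K2^{-i}\rceil$ for $0\le i\le\lceil\log_2K\rceil$. Given distributions $\omega^{(i)}$, define

$$\omega\propto\sum_i(i+1)^{-2}\omega^{(i)}.\tag{3}$$

For any $m$, the index $i=\ell-1$ satisfies $m/2<m_i\le m$. So if $\omega^{(i)}$ is an $h$-design for $(\rho,m_i)$, then $\omega$ is a $2\ell^2h$-design for $(\rho,m)$.

Take $\omega^{(i)}$ to be a maximizer for $H(\rho,m_i)$. By Lemma 4 and (2), we can take $h=256(1+\varepsilon^2n^*_{128R,\varepsilon}(m))$. Lemma 2 shows that $\mathrm{Select}(\omega,n)$ has the stated guarantee. □

**Example.** Take $m=145$ isolated arms and a star with unit weights on the remaining arms. Let $\varepsilon=1$ and $R=9$. Let $\mu$ equal $2$ on the isolated arms and $0$ on the star. Raising any one leaf to $3$ gives an admissible alternative, so the characteristic time of [Kocák and Garivier, 2021] satisfies $T^*_{R,\varepsilon}(\mu)\ge2(K-146)/9$. The graph-free complexity $K/m$ is also linear in $K$.

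However, a bump in $\mathcal F(36,145)$ that vanishes at the centre equals $1$ on at most $36$ leaves, so it equals $1$ on some isolated arm. The uniform law on the centre and the isolated arms is therefore a $146$-design, and $n^*_{R,\varepsilon}(m)=O(1)$.

## 4 Identification in Polynomial Time

The strategy of Theorem 3 solves a game whose best response involves a choice of $m$ arms. The next two theorems apply to every efficient strategy, whether or not it tries to solve this game.

**Theorem 5.** *Assume NP ≠ RP, and let $\eta\in(0,1)$. No efficient strategy has inflation $1$ and overhead $O(K^{1-\eta})$.*

**Theorem 6.** *Assume NP ≠ RP and SSEH. For every $\eta\in(0,1)$ there is $c>0$ such that no efficient strategy has inflation $1+c\ell$ and overhead $O((K/m)^{1-\eta})$.*

Both theorems hold even if the strategy is told $m$ and only has to succeed on problems with two distinct means and at least $m$ best arms. We first give the reduction that they share.

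### 4.1 From Sampling to Satisfiability

An *encoding* is a polynomial-time procedure of the following kind. For each length $s$ it fixes a multiple $B$ of $8$, at most polynomial in $s$. It maps any $B$ Boolean formulas of length at most $s$ to a triple $(\mathcal L,R,m)$, with $\varepsilon=1$. The arms consist of a root $o$ and blocks $V_1,\dots,V_B$.

Whenever the $b$-th formula is the only satisfiable one, we require a *planted problem*. This is a vector $\mu$ that satisfies (1), takes a common value greater than $1$ on at least $m$ arms of $V_b$, and vanishes elsewhere. The encoding need not compute $\mu$.

**Lemma 7.** *If an efficient strategy with budget $B/8$ returns an $\varepsilon$-best arm with probability at least $7/8$ on all planted problems of some encoding, then NP = RP.*

*Proof.* Suppose that only formula $b$ is satisfiable. Say that a run *touches* a block if it samples or recommends one of its arms. Under the planted problem, $V_b$ is touched with probability at least $7/8$. Until that happens, all rewards are standard Gaussian. Hence $V_b$ is touched with the same probability when all means are zero.

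We can simulate the latter run in polynomial time, with total variation error at most $1/8$. Each run touches at most $B/8+1\le B/4$ blocks. Repeat it $O(s)$ times, and keep the blocks touched in more than half of the runs. Fewer than $B/2$ blocks are kept, and by Hoeffding's inequality $V_b$ is among them with probability at least $1-2^{-s-2}$.

We now prune a self-reduction tree, in the manner of [Selman, 1979]. Take a formula of length $s$ with exactly one satisfying assignment. Maintain at most $B/2$ distinct prefixes of equal length, one of which is a prefix of that assignment. Extend each prefix in both ways, substitute the extensions into the formula, and pad the list to length $B$ with unsatisfiable formulas. Exactly one formula of the list is satisfiable, so the procedure above restores the invariant.

After at most $s$ rounds, with probability at least $3/4$, the list contains the satisfying assignment, and we find it by evaluation. By [Valiant and Vazirani, 1986], a randomized polynomial-time algorithm that solves uniquely satisfiable formulas implies NP = RP. □

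It remains to construct encodings on which the optimal budget is much smaller than $B$.

### 4.2 Proof of Theorem 5

Use the standard reduction to Clique, and pad with universal and then isolated vertices. This gives graphs $G_1,\dots,G_B$ on $p$ vertices each, and an integer $2\le m\le p$, such that $G_b$ has an $m$-clique exactly when formula $b$ is satisfiable. Here $p$ is polynomial in $s$ and can be made larger than any given constant. Let $B=8p^{\lceil4/\eta\rceil}$.

The blocks are these graphs, with unit weights. Join each vertex $v$ to the root with weight $D-\deg v$, where $D=p+2p^3$. Put $E_0=Dm-m(m-1)$ and $R=E_0+1$. The indicator of an $m$-clique has energy $E_0$, so multiplying it by $\sqrt{R/E_0}$ gives a planted problem.

We claim that if $\mu$ satisfies (1) and $\mu_{(m)}>\mu_o+1$, then any set $A$ of $m$ arms with the largest means is a clique. Write $x=\operatorname{clip}(\mu-\mu_o)=\mathbf 1_A+y$, where $y$ vanishes on $A\cup\{o\}$. Let $W$ be the adjacency matrix of the union of the blocks, so that $\|W\|\le p$. If $A$ spans $e(A)$ edges, then

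$$\begin{aligned}R\ge\mathcal E(x)=x^{\mathsf T}(DI-W)x&\ge Dm-2e(A)-2p\sqrt m\,\|y\|+2p^3\|y\|^2\\&\ge Dm-2e(A)-\tfrac12.\end{aligned}$$

If $A$ were not a clique, the last expression would be at least $E_0+3/2>R$. This proves the claim.

Suppose that only formula $b$ is satisfiable. A learner with unlimited time can find $b$. With $O(p\log p)$ samples, it estimates all means in $V_b\cup\{o\}$ within $1/8$, with probability at least $7/8$. It recommends the empirical best arm of $V_b$ if that estimate exceeds the root's by at least $1/2$, and the root otherwise.

If $\mu_{(m)}\le\mu_o+1$, this recommendation is correct because its mean is at least $\mu_o$. Otherwise, the claim puts a best arm in $V_b$, and the recommendation is within $1/4$ of it. Thus $1+n^*_{R,1}(m)\le Cp^2$.

Since $K=Bp+1$, a strategy with inflation $1$ and overhead $O(K^{1-\eta})$ is $m$-correct for all budgets above $O(B^{1-\eta}p^3)=O(B/p)$. For large $p$ this includes $B/8$, and Lemma 7 applies. □

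### 4.3 Hardness of Small-Set Expansion

Normalize a weighted graph, with loops allowed, so that its degrees $\pi(u)=\sum_vw_{u,v}$ sum to one. Write $\partial A=\sum_{u\in A,v\notin A}w_{u,v}$.

SSEH states that for every $\zeta>0$ there is $\kappa>0$ for which it is NP-hard, under many-one reductions, to distinguish the following cases. Either some set with $\pi(A)=\kappa$ has $\partial A\le\zeta\kappa$, or all such sets have $\partial A\ge(1-\zeta)\kappa$.

Let $X,X'$ be standard Gaussians with correlation $1-\theta/2$. For $x=\mathbb P(X\ge\tau)$, define $\Psi_\theta(x)=\mathbb P(X'<\tau\mid X\ge\tau)$.

**Proposition 8** ([Raghavendra *et al.*, 2012, Theorem 3.5]). *Assume SSEH. For every integer $q\ge2$, every sufficiently small $\theta>0$ and every $\gamma>0$, it is NP-hard to distinguish between:*

- *Yes: some set $A$ has $\pi(A)=1/q$ and $\partial A\le2\theta/q$.*
- *No: every set $A$ has $\partial A\ge\Psi_\theta(\pi(A))\,\pi(A)-\gamma$.*

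The original Yes case is stronger, with $q$ disjoint sets of expansion $\theta+o(\theta)$. We need a functional form of the No case, obtained by the usual Cheeger argument.

**Lemma 9.** *Let $q$ be large enough, $\theta\le1/\log q$, and $\phi=\sqrt{\theta\log q}/50$. In the No case, every $[0,1]$-valued $g$ with $\pi(\operatorname{supp}g)\le q^{-1/2}$ satisfies*

$$\pi(g^2)\le2\mathcal E(g)/\phi^2+2\gamma/\phi .$$

*Proof.* Let $x\le q^{-1/2}$. For large $q$, the corresponding threshold satisfies $\tau\ge\frac12\sqrt{\log q}$. Write $X'=(1-\theta/2)X+\sigma Z$, where $Z$ is an independent standard Gaussian and $\sigma^2\ge\theta/2$. If $\tau\le X\le\tau+\sigma$ and $Z<-1$, then $X'<\tau$. Since $\mathbb P(X>\tau+\sigma\mid X\ge\tau)\le e^{-\tau\sigma}$, we get

$$\Psi_\theta(x)\ge0.15\,(1-e^{-\tau\sigma})\ge\phi .$$

Apply the No inequality to the sets $\{g^2>r\}$ and integrate over $r\in[0,1]$:

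$$\phi\,\pi(g^2)-\gamma\le\sum_{\{u,v\}}w_{u,v}|g_u^2-g_v^2|\le\frac{\mathcal E(g)}\phi+\frac\phi2\pi(g^2).$$

The last step uses $|x^2-y^2|\le(x-y)^2/\phi+\phi(x^2+y^2)/2$. □

### 4.4 Proof of Theorem 6

**The encoding.** Let $t=\lceil3/\eta\rceil$, let $q$ be a large power of two, and put $B=q^t$. Fix a rational $\theta\le1/\log q$ small enough for Proposition 8. With $\phi$ as in Lemma 9, set

$$\gamma=\frac{\phi}{8Bq},\qquad R=\frac{12\theta}q,\qquad\rho_0=\frac{\phi^2}{128q}.$$

Proposition 8 turns the formulas into graphs $G_b$ with degrees $\pi_b$, which we may assume positive. Satisfiable formulas give Yes instances. Let $m$ be four times the total number of vertices of these graphs, and let $p=qm$.

To form block $V_b$, attach $\lceil p\pi_b(v)\rceil-1$ pendant arms to each vertex $v$ of $G_b$ by edges of weight $1$. The vertex and its pendant arms form the *cloud* of $v$. Join $v$ to the root with weight $\theta\pi_b(v)$. Then $K\le1+Bp+m/4$, so $K/m\le2q^{t+1}$.

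If $A$ is a Yes set in $G_b$, let $\mu$ equal $2$ on the clouds of $A$ and $0$ elsewhere. These clouds contain at least $p/q=m$ arms, and $\mathcal E(\mu)=4(\partial A+\theta/q)\le R$. So $\mu$ is a planted problem.

**The optimal budget.** Suppose that only formula $b^*$ is satisfiable. We show that $H(\rho_0,m)\le32q$. Let $\omega$ put mass $1/2$ on the root and distribute the rest according to $\pi_{b^*}$.

Take $f\in\mathcal F(\rho_0,m)$. If $f_o\ge1/4$, then $\omega(f^2)\ge1/32$. Assume now that $f_o<1/4$, and let $T_b$ be the set of vertices of $G_b$ where $f\ge3/4$. Since $\rho_0\le1/16$, the values of $f$ at the two ends of a pendant edge differ by at most $1/4$. Every arm where $f=1$ therefore lies in the cloud of a vertex of some $T_b$. Hence $m\le p\sum_b\pi_b(T_b)+m/4$, that is,

$$\sum_b\pi_b(T_b)\ge\frac3{4q}.\tag{4}$$

For $b\ne b^*$, consider $g=\operatorname{clip}(4f-2)$ on $G_b$. It equals $1$ on $T_b$. On its support, $f-f_o>1/4$, so the root edges give $\pi_b(\operatorname{supp}g)\le16\rho_0/\theta\le q^{-1/2}$. Apply Lemma 9 and (E1), and sum over these blocks:

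$$\sum_{b\ne b^*}\pi_b(T_b)\le\frac{32\rho_0}{\phi^2}+\frac{2B\gamma}\phi=\frac1{2q}.$$

By (4), $\pi_{b^*}(T_{b^*})\ge1/(4q)$, so $\omega(f^2)\ge9/(128q)$. This proves $H(\rho_0,m)\le32q$. Proposition 1 then gives $n^*_{SR,1}(m)\le Cq$ for all

$$S\le\frac{\rho_0}{4R}=c_0\log q,$$

where $c_0>0$ is an absolute constant.

**Conclusion.** We have $\ell\le(t+2)\log_2q$. Take $c=c_0/(4(t+2))$, which depends only on $\eta$. For large $q$, we have $1+c\ell\le c_0\log q$. A strategy as in the theorem would then be $m$-correct for all budgets above

$$O\big(q^{(t+1)(1-\eta)+1}\big)=O(q^{t-1}).$$

Choose $q$ so large that this includes $B/8=q^t/8$. Lemma 7 gives NP = RP. □

## 5 Algorithm

The next result shows that the order $\ell$ in Theorem 6 is exact. It needs no complexity assumption.

**Theorem 10.** *Algorithm 1 is efficient and has inflation $O(\ell)$ and overhead $O(\ell^3)$.*

The algorithm runs mirror ascent against a semidefinite relaxation of the best response. In Sections 5.1 and 5.2, $\rho$ and $m$ are fixed.

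### 5.1 Relaxed Best Response Oracle

For $0\le j\le J=\lfloor\log_2(K/m)\rfloor$, put $M_j=2^jm$ and $\ell_j=\lceil\ell\,2^{-j/2}\rceil$. Then $\sum_j\ell_j\le5\ell$. We first extract from any bump a slice that lives at a single scale.

**Lemma 11.** *For every $f\in\mathcal F(\rho,m)$ there are $j$ and $g\in[0,1]^K$ such that $g$ equals $1$ on at least $M_j$ arms and*

$$\operatorname{supp}g\subseteq\operatorname{supp}f,\qquad|\operatorname{supp}g|\le2M_j,\qquad\ell_j\,\mathcal E(g)\le5\ell\rho .$$

*Proof.* Let $t_j$ be the $M_j$-th largest entry of $f$, so that $t_0=1$, and let $t_{J+1}=0$. Put $d_j=t_j-t_{j+1}$ and $g_j=\min((f-t_{j+1})_+,d_j)$. Whenever $d_j>0$, the function $g_j/d_j$ has all the required properties except perhaps the last. If the last failed for all such $j$, then (E2) and Cauchy–Schwarz would give

$$\rho\ge\sum_j\mathcal E(g_j)>5\ell\rho\sum_j\frac{d_j^2}{\ell_j}\ge\frac{5\ell\rho}{\sum_j\ell_j}\ge\rho.\qquad\square$$

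Let $\operatorname{Diag}(Y)$ denote the diagonal part of $Y$, and define

$$\mathcal Y_M\triangleq\big\{Y:\ 0\preceq Y\preceq2M\operatorname{Diag}(Y),\ \ Y_{aa}\le1\text{ for all }a,\ \ \operatorname{tr}Y\ge3M/4\big\},$$

$$\Phi_{j,z}(\omega)\triangleq\min_{Y\in\mathcal Y_{M_j}}\Big\{\frac{\ell_j}{10\ell\rho}\operatorname{tr}(\mathcal LY)+z\sum_a\omega_aY_{aa}\Big\}.$$

By Cauchy–Schwarz, the function $g$ of Lemma 11 satisfies $gg^{\mathsf T}\in\mathcal Y_{M_j}$.

The set $\mathcal Y_{M_j}$ lies in a ball of radius $K$ and contains a ball of radius $1/100$ around $\frac78I$. So the ellipsoid method finds a best response to any fixed additive accuracy in polynomial time [Grötschel *et al.*, 1988]. Each response gives an affine function of $\omega$ with slopes in $[0,z]$. After $T$ steps, entropic mirror ascent on these functions has average regret at most $z\sqrt{2\log K/T}$ [Bubeck, 2015, Section 4]. Thus $O(z^2\log K)$ steps maximize $\Phi_{j,z}$ within $1/16$.

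For each $j$, try $z=1,2,4,\dots$ in turn. Evaluate $\Phi_{j,z}$ at the computed point within $1/16$, and stop when the estimate is at least $7/8$. Call the result $(z_j,\omega^j)$. Then

$$\Phi_{j,z_j}(\omega^j)\ge\tfrac34,\qquad z_j\le2z\ \text{ for every }z\ge1\text{ with }\max_\omega\Phi_{j,z}(\omega)\ge1.\tag{5}$$

The uniform distribution shows that $z=2K$ qualifies, so the total time is polynomial. Define

$$\mathrm{Design}(\rho,m)\triangleq\frac{\sum_jz_j\omega^j}{\sum_jz_j}.$$

For $f$, $j$ and $g$ as in Lemma 11, taking $Y=gg^{\mathsf T}$ gives $3/4\le1/2+z_j\omega^j(g^2)$. Hence

$$\mathrm{Design}(\rho,m)\ \text{ is a }\ \Big(4\sum_jz_j\Big)\text{-design for }(\rho,m).\tag{6}$$

### 5.2 Loss of the Relaxation

To bound the $z_j$, consider a quadratic form and its extension to matrices,

$$Q(F)=\alpha\,\mathcal E(F)+\sum_ax_aF_a^2,\qquad Q(Y)=\alpha\operatorname{tr}(\mathcal LY)+\sum_ax_aY_{aa},$$

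where $\alpha\ge0$ and $x_a\ge0$. Properties (E2) and (E3) hold for $Q$ when all the functions involved are nonnegative. With $m'=\lceil m/2\rceil$, assume that

$$Q(F)\ge1\quad\text{whenever }F\in[0,1]^K\text{ equals }1\text{ on at least }m'\text{ arms}.\tag{7}$$

The first lemma adapts the capacitary inequality of [Maz'ya, 2011].

**Lemma 12.** *Under (7), there is a set $U$ with $|U|<m/2$ such that, for all $F\ge0$ and all $A\subseteq[K]$,*

$$\sum_{a\in A\setminus U}F_a^2\le32\max(|A|,m)\,Q(F).$$

*Proof.* Let $\operatorname{cap}(T)$ be the minimum of $Q(F)$ over $F\in[0,1]^K$ equal to $1$ on $T$. It is subadditive by (E3), and it is at least $1$ when $|T|\ge m'$. Let $U$ be maximal among the sets with $|U|<m'$ and $\operatorname{cap}(U)\le|U|/(2m')$. The empty set is such a set.

Suppose that a nonempty $T$, disjoint from $U$, had the same two properties. Then $\operatorname{cap}(U\cup T)\le|U\cup T|/(2m')<1$, so $|U\cup T|<m'$, contradicting maximality. Hence $\operatorname{cap}(T)\ge\min(1,|T|/(2m))$ for every $T$ disjoint from $U$.

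For $i\in\mathbb Z$, let $T_i=\{a\in A\setminus U:2^i\le F_a<2^{i+1}\}$ and $F_i=\min((F-2^{i-1})_+,2^{i-1})$. Then

$$Q(F_i)\ge4^{i-1}\operatorname{cap}(T_i)\ge\frac{4^{i-1}|T_i|}{2\max(|A|,m)}.$$

Sum over $i$, and use (E2) and $\sum_{A\setminus U}F_a^2\le\sum_i4^{i+1}|T_i|$. □

The next lemma shows that the loss of the relaxation decreases geometrically with the scale until it is constant.

**Lemma 13.** *There is an absolute constant $C_1\ge1$ such that, under (7), every $Y\in\mathcal Y_{M_j}$ satisfies $Q(Y)\ge1/(C_1\ell_j)$.*

*Proof.* Write $M=M_j$, $Y_{ab}=\langle y_a,y_b\rangle$ and $h_a=\|y_a\|$. All sets below consist of arms with $h_a>0$, and all functions are zero on the other arms. Put $u_a=y_a/h_a$ and $d(a,b)=\|u_a-u_b\|$. Then

$$\|y_a-y_b\|^2=(h_a-h_b)^2+h_ah_b\,d(a,b)^2.\tag{8}$$

Let $\mathcal B(a,r)=\{b:d(a,b)\le r\}$. The Gram matrix of the $u_a$ has norm at most $2M$, so $\sum_b\langle u_a,u_b\rangle^2\le2M$. It follows that $|\mathcal B(a,1)|\le8M$ for every $a$.

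Put $r_i=5^{-i}$ and $\nu_i=8Mr_i^4$. Let $k\ge1$ be the first index with $\nu_k\le m$. Then $r_k^{-2}\le25\sqrt{8M/m}$. With $U$ from Lemma 12, define

$$A_i=\{a\notin U:\ |\mathcal B(a,r_i)|\le\nu_i,\ \ |\mathcal B(a,r_{i+1})|>\nu_{i+1}\}\qquad(0\le i<k),$$

$$A_k=\{a\notin U:\ |\mathcal B(a,r_k)|\le m\}.$$

Since $|\mathcal B(a,r_0)|\le\nu_0$, these sets cover all arms outside $U$ with $h_a>0$. Therefore

$$\sum_{i\le k}\sum_{a\in A_i}h_a^2\ge\operatorname{tr}Y-|U|\ge M/4.\tag{9}$$

*The sets $A_i$ with $i<k$.* We localize the embedding with cut-off functions, as in [Lee *et al.*, 2014]. Let $r=r_{i+1}$, and call an arm $p$ a *centre* if $|\mathcal B(p,4r)|\le\nu_i$. For each centre, define

$$F^p_a=h_a\Big(1-\frac{d(a,p)}{2r}\Big)_+ .$$

This function is supported on at most $\nu_i$ arms. Each arm lies in at most $\nu_i$ of the supports, because the centres concerned are all within distance $4r$ of any one of them. By Cauchy–Schwarz and (8),

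$$|F^p_a-F^p_b|\le|h_a-h_b|+\sqrt{h_ah_b}\,\frac{d(a,b)}{2r}\le\frac{\|y_a-y_b\|}r.$$

The final bound also holds if $h_a=0$ or $h_b=0$. Thus $\sum_pQ(F^p)\le2\nu_ir^{-2}Q(Y)$.

If $a\in A_i$, every $p\in\mathcal B(a,r)$ is a centre, since $\mathcal B(p,4r)\subseteq\mathcal B(a,r_i)$. There are more than $\nu_{i+1}$ such $p$, and each has $F^p_a\ge h_a/2$. Apply Lemma 12 to each $F^p$ on its support, recalling that $\nu_i>m$:

$$\frac{\nu_{i+1}}4\sum_{a\in A_i}h_a^2\le32\nu_i\sum_pQ(F^p)\le64\nu_i^2r^{-2}Q(Y).$$

Substituting the values of $\nu_i$, $\nu_{i+1}$ and $r$ gives

$$\sum_{a\in A_i}h_a^2\le CMr_i^2\,Q(Y).\tag{10}$$

*The set $A_k$.* Here we use a variant of the Gaussian rounding of [Raghavendra *et al.*, 2010]. Let $\xi$ be a standard Gaussian vector, let $\beta^2=2\ell/r_k^2\ge1$, and put

$$F_a=h_a\exp\big(\beta\langle u_a,\xi\rangle-\beta^2\big).$$

Then $\mathbb E[F_aF_b]=h_ah_be^{-\beta^2d(a,b)^2/2}$. With (8), this gives $\mathbb E\,Q(F)\le\beta^2Q(Y)$.

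Define the *rank* of $a$ as the number of $b$ with $\langle u_b,\xi\rangle\ge\langle u_a,\xi\rangle$. The random set $T$ of arms with rank at most $4m$ has at most $4m$ elements.

Fix $a\in A_k$ and reweight the law of $\xi$ by the density $F_a^2/h_a^2$. Under the new law, $\xi$ has mean $2\beta u_a$ and identity covariance. So $\langle u_b-u_a,\xi\rangle$ has mean $-\beta d(a,b)^2$ and variance $d(a,b)^2$. If $d(a,b)>r_k$, it is nonnegative with probability at most $e^{-\beta^2r_k^2/2}=e^{-\ell}\le m/K$.

The expected rank of $a$ under the new law is therefore at most $2m$. Markov's inequality gives $\mathbb E[F_a^2\mathbf 1_{\{a\in T\}}]\ge h_a^2/2$. Applying Lemma 12 to $F$ and $T$ and taking expectations, we obtain

$$\sum_{a\in A_k}h_a^2\le256\,m\beta^2Q(Y)\le C\ell\sqrt{mM}\,Q(Y).\tag{11}$$

Finally, insert (10) and (11) into (9). Since $\sum_ir_i^2<2$, we get

$$1\le C\big(1+\ell\sqrt{m/M}\big)Q(Y)\le2C\ell_j\,Q(Y).\qquad\square$$

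### 5.3 Proof of Theorem 10

**Algorithm 1**

1. Input: $\mathcal L$, $R$, $\varepsilon$ and the budget $n$. Set $\rho=4R/\varepsilon^2$.
2. For $0\le i\le\lceil\log_2K\rceil$, compute $\omega^{(i)}=\mathrm{Design}(\rho,m_i)$, where $m_i=\lceil K2^{-i}\rceil$.
3. Form the mixture $\omega$ of Equation (3).
4. Return $\mathrm{Select}(\omega,n)$.

Efficiency follows from Section 5.1. For the guarantee, first fix $m$. Put $\rho'=10C_1\ell\rho$ and $H'=H(\rho',\lceil m/2\rceil)$, and let $\omega^*$ be a maximizer for $H'$. The form

$$Q(F)=\mathcal E(F)/\rho'+H'\omega^*(F^2)$$

satisfies (7): either the first term exceeds $1$, or $F$ is a bump and the second term is at least $1$. Lemma 13 then says that $\Phi_{j,z}(\omega^*)\ge1$ for $z=C_1\ell_jH'$. By (5), $\sum_jz_j\le10C_1\ell H'$. By (6), $\mathrm{Design}(\rho,m)$ is a $40C_1\ell H'$-design for $(\rho,m)$.

Now apply this conclusion with $m_i$ in place of $m$, where $i=\ell-1$. We have $1+\lceil\log_2(K/m_i)\rceil\le\ell$ and $\lceil m_i/2\rceil\ge m/4$. As in Section 3.2, Lemma 4 and (2) show that the mixture $\omega$ is an $h$-design for $(\rho,m)$ with

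$$h\le C\ell^3H(80C_1\ell\rho,m)\le C\ell^3\big(1+\varepsilon^2n^*_{1280C_1\ell R,\,\varepsilon}(m)\big).$$

Lemma 2 completes the proof. □

## 6 Conclusion and Open Problems

With a fixed budget, a graph and many good arms together can reduce the cost of $\varepsilon$-BAI far below the characteristic time. A learner with unlimited time obtains this gain with constant inflation of $R$ and overhead polylogarithmic in $K/m$. A polynomial-time learner obtains it with inflation $O(\log(2K/m))$. Under SSEH and NP ≠ RP, that order is optimal even when the overhead is allowed to be $(K/m)^{1-\eta}$, which is almost the cost of ignoring the graph.

Several questions remain. The instances of Theorem 6 have a large but bounded ratio $K/m$, so they do not exclude constant inflation with an overhead such as $\log K$. We also do not know whether the conclusion of that theorem follows from NP ≠ RP alone. Finally, our benchmark is minimax for each $m$. It does not determine exact instance-wise error exponents, nor the fixed-budget performance of tracking the estimated optimal weights, which [Kocák and Garivier, 2021] also ask about.

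## References

[Bubeck, 2015] S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 2015.

[Degenne and Koolen, 2019] R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

[Even-Dar *et al.*, 2006] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[Garivier and Kaufmann, 2016] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[Grötschel *et al.*, 1988] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Hopkins and Li, 2019] S. B. Hopkins and J. Li. How hard is robust mean estimation? *COLT*, 2019.

[Katz-Samuels and Jamieson, 2020] J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. *AISTATS*, 2020.

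[Kaufmann *et al.*, 2016] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[Kocák and Garivier, 2020] T. Kocák and A. Garivier. Best arm identification in spectral bandits. *IJCAI*, 2020.

[Kocák and Garivier, 2021] T. Kocák and A. Garivier. Epsilon best arm identification in spectral bandits. *IJCAI*, 2021.

[Lee *et al.*, 2014] J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *Journal of the ACM*, 2014.

[Lin *et al.*, 2026] H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[Maz'ya, 2011] V. Maz'ya. *Sobolev Spaces*, second edition. Springer, 2011.

[Raghavendra and Steurer, 2010] P. Raghavendra and D. Steurer. Graph expansion and the Unique Games Conjecture. *STOC*, 2010.

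[Raghavendra *et al.*, 2010] P. Raghavendra, D. Steurer, and P. Tetali. Approximations for the isoperimetric and spectral profile of graphs and related parameters. *STOC*, 2010.

[Raghavendra *et al.*, 2012] P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. *CCC*, 2012. Numbering as in arXiv:1011.2586.

[Roy Chaudhuri and Kalyanakrishnan, 2017] A. Roy Chaudhuri and S. Kalyanakrishnan. PAC identification of a bandit arm relative to a reward quantile. *AAAI*, 2017.

[Roy Chaudhuri and Kalyanakrishnan, 2019] A. Roy Chaudhuri and S. Kalyanakrishnan. PAC identification of many good arms in stochastic multi-armed bandits. *ICML*, 2019.

[Selman, 1979] A. L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 1979.

[Thaker *et al.*, 2022] P. K. Thaker, M. Malu, N. Rao, and G. Dasarathy. Maximizing and satisficing in multi-armed bandits with graph information. *NeurIPS*, 2022.

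[Valiant and Vazirani, 1986] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.

[Valko *et al.*, 2014] M. Valko, R. Munos, B. Kveton, and T. Kocák. Spectral bandits for smooth graph functions. *ICML*, 2014.

[Zhao *et al.*, 2023] Y. Zhao, C. J. Stephens, C. Szepesvári, and K.-S. Jun. Revisiting simple regret: Fast rates for returning a good arm. *ICML*, 2023.
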